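\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Dc}{\Delta^{\mathrm{cal}}}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Balancing a common fixed cost with proportional costs:\\ when calendar rebalancing of many independent stocks is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one stock, a small fixed cost $\varepsilon$ and a small proportional cost $\lambda$ are in balance when $\varepsilon^3$ is of order $\lambda^4$. We ask what happens when a single fee covers simultaneous trades in $d$ stocks. We work with the ergodic control problem that describes small costs, for independent and identical stocks, and prove that the balance splits in two. Trading on dates fixed in advance asymptotically minimizes the loss caused by the fee, among all adapted strategies, if and only if $d\to\infty$ and $\varepsilon^3d^9/\lambda^4\to\infty$. In the range $\lambda^4d^{-9}\ll\varepsilon^3\ll\lambda^4d^3$ this loss is asymptotic to $\sqrt{d\varepsilon}$. It is attained by moving the portfolio to a destination region on equally spaced dates, whose spacing does not depend on $\lambda$.
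\end{abstract}

\section{Introduction.}

Alcala and Fahim \cite{AF} give a heuristic analysis of an investor with one stock who pays a fixed cost $\varepsilon$ and a proportional cost $\lambda$. The deviation $\xi$ from the Merton position is left alone inside a \emph{hold region}. On leaving it, the position is moved to the edge of a smaller \emph{destination region}, where its equilibrium density is flat. Neither cost dominates when $\varepsilon^3$ is of order $\lambda^4$. In this paper one fee pays for a rebalancing of $d$ stocks. We ask how the balance depends on $d$, and when the hold region can be replaced by a calendar.

With proportional costs alone, the leading loss is the value of an ergodic control problem for $\xi$; see Goodman and Ostrov \cite{GO} and Soner and Touzi \cite{ST}. Calendars are suboptimal there. Ekren, Liu and Muhle-Karbe \cite{ELM} show that returning to the target on prescribed dates loses a factor $(12/\pi)^{1/3}$ with one stock. With a fixed cost alone the hold region is an ellipsoid \cite{AMS}, and its advantage over a calendar disappears as $d\to\infty$; see Alvarez and Lippi \cite{AL} and Ando and Fukasawa \cite{AnF}.

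Less is known when both costs are present. Cai, Rosenbaum and Tankov \cite{CRT} obtain the ergodic problem as an asymptotic lower bound for tracking problems. Altarovici, Reppen and Soner \cite{ARS} derive it formally from utility maximization and solve it numerically for two stocks. They note that explicit solutions seem to require $d=1$ or $\lambda=0$. A related mechanism appears in the pricing model of Bonomo et al.\ \cite{B}, where a common fee and a fixed fee per item partially synchronize a continuum of prices.

We study the ergodic problem for independent and identical stocks, in units where the volatility of $\xi$ and the weight of the opportunity cost equal one. Let $W$ be a standard Brownian motion in $\mathbb R^d$. A \emph{strategy} consists of stopping times $\tau_k\uparrow\infty$ and $\mathcal F_{\tau_k}$-measurable trades $\Theta_k\in\mathbb R^d$. Its position and loss are
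\[
\xi_t=W_t+\sum_{\tau_k\le t}\Theta_k,\qquad
L=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^T|\xi_t|^2dt+\sum_{\tau_k\le T}\big(\varepsilon+\lambda|\Theta_k|_1\big)\Big].
\]
For $\varepsilon=0$ the optimal loss is $db^2$, where $b=(3\lambda/4)^{1/3}$. The loss caused by the fee is therefore $\Delta=\inf L-db^2$. A \emph{calendar strategy} has deterministic $\tau_k$ and pays the fee on each of them; its trades may be random. We write $\Dc$ for the infimum of $L-db^2$ over calendar strategies. Limits below are taken along arbitrary sequences of parameters $d\ge1$ and $\varepsilon,\lambda>0$.

\begin{theorem}\label{T1}
$\Dc/\Delta\to1$ if and only if $d\to\infty$ and $\varepsilon^3d^9/\lambda^4\to\infty$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\beta=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$.
\begin{enumerate}
\item[(a)] If $\varepsilon^3d^9/\lambda^4\to0$, then $\Delta\sim\frac d4(3\varepsilon/b)^{2/3}$. This is attained by managing each stock separately.
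\item[(b)] If $\varepsilon^3d^9/\lambda^4\to\infty$ and $\varepsilon^3/(d^3\lambda^4)\to0$, then $\Delta\sim\sqrt{d\varepsilon}$. This is attained by projecting $\xi$ on $[-\eta,\eta]^d$ at the multiples of $h$, where $h=2\sqrt{\varepsilon/d}$ and $\eta=b-\beta\sqrt h$.
\item[(c)] If $d\to\infty$ and $\varepsilon^3/(d^3\lambda^4)\to\infty$, then $\Delta\sim\sqrt{2d\varepsilon}$. This is attained by a calendar of period $\sqrt{2\varepsilon/d}$.
\end{enumerate}
\end{theorem}

Thus the fee changes the form of the strategy at $\varepsilon^3=\lambda^4d^{-9}$, but it costs as much as the proportional charge only at $\varepsilon^3=\lambda^4d^3$. For $d=1$ both are the balance of \cite{AF}. At the second balance itself, Theorem \ref{T1} gives an asymptotically optimal calendar as $d\to\infty$, but we do not prove that its dates can be taken equally spaced. We also do not study the passage from utility maximization to the ergodic problem.

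The losses of the strategies in Theorem \ref{T2} follow from classical computations. In particular $\beta\sqrt h$ is the continuity correction of Chernoff \cite{C} and Siegmund \cite{S}. The work lies in the lower bounds, which hold against all strategies while $d$ varies. In section \ref{Many} we show that every good strategy has a nearly flat equilibrium density, and use this to remove the randomness of the dates. In section \ref{Spacing} we show that irregular dates do not help in case (b). Section \ref{Both} completes the proofs.

\section{A common fixed cost for many stocks.}\label{Many}

\subsection{Idealized problem without fixed cost.}

Let $w$ be the even function with $w(0)=0$, $w'(x)=2b^2x-\frac23x^3$ on $[0,b]$ and $w'=\lambda$ on $[b,\infty)$. Then $\frac12w''+x^2=b^2+(x^2-b^2)^+$, and
\begin{equation}\label{c}
c(x,y):=\lambda|y-x|+w(y)-w(x)\ \ge\ \frac{4b}3\,\Big|\int_x^y\big((b-|z|)^+\big)^2dz\Big|.
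\end{equation}
We use the long run averages $\av X=\lim r\,\E\int_0^\infty e^{-rt}X_tdt$ and $\av\sum_kc_k=\lim r\,\E\sum_ke^{-r\tau_k}c_k$, where $r\to0$ along a fixed ultrafilter. They are linear, and for nonnegative terms they are at most the upper Ces\`aro limits. If $L<\infty$, then It\^o's formula for a Lipschitz function of $\xi$ leaves no boundary term after averaging.

Let $\Ex$ be the loss averaged in this way, minus $db^2$, so that $\Ex\le L-db^2$. It\^o's formula for $\sum_iw(\xi^i)$ gives
\begin{equation}\label{excess}
\Ex=\av\sum_i\big((\xi^i)^2-b^2\big)^++\av\sum_k\Big(\varepsilon+\sum_ic(\xi^i_{\tau_k-},\xi^i_{\tau_k})\Big).
\end{equation}
We call the nonnegative terms on the right \emph{excess costs}. When $\varepsilon=0$ they vanish for reflection in $[-b,b]^d$. Trading to the position of this reflected process at the multiples of $h$ has loss at most $db^2+dh/2+\varepsilon/h$. Hence
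\begin{equation}\label{apriori}
\Delta\le\Dc\le\sqrt{2d\varepsilon}.
\end{equation}

\subsection{Heuristic analysis of the two balances.}

A stock that is managed separately loses an amount of order $(\varepsilon/b)^{2/3}$ to the fee. A calendar of period $h$ loses an amount of order $dh+\varepsilon/h$, which is at best of order $\sqrt{d\varepsilon}$. The two totals agree when $\varepsilon^3d^9$ is of order $\lambda^4$. This is also where $d\sqrt h/b$, the order of the number of stocks traded per date, is comparable to one. When that number is large, the choice of a date cannot favor many stocks at once. The proofs below make this precise.

Brownian scaling multiplies $(\varepsilon,\lambda,\Delta,\Dc)$ by $(s^4,s^3,s^2,s^2)$. Except in the proof of Theorem \ref{T2}(a), we normalize
\[
\varepsilon=d/4 .
\]
The condition in Theorem \ref{T1} becomes $d/(1+b)\to\infty$. Case (b) becomes $1\ll b\ll d$, with $h=1$. Case (c) becomes $d\to\infty$, $b\to0$. By \eqref{apriori} we need only consider strategies with $\Ex\le d$.

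\subsection{The equilibrium density.}

Let $\hat\xi$ be the projection of $\xi$ on $[-b,b]^d$, and let $\Upsilon$ be uniform on this cube. The next lemma uses a Poisson equation, as in Stein's method.

\begin{lemma}\label{flat}
Suppose $\Ex\le db^2$. Let $\Phi$ be Lipschitz on the cube, with $|\partial_i\Phi(x)|\le\Lambda(|x_i|)$ for all $i$. Then
\[
\av\sum_i1_{\{|\xi^i|>b\}}\le\frac{3\sqrt{d\Ex}}b,\qquad
\big|\av\Phi(\hat\xi)-\E\Phi(\Upsilon)\big|\le\frac{5\sqrt{d\Ex}}b\int_0^b\Lambda .
\]
\end{lemma}

\begin{proof}
The turnover $V=\av\sum_k|\Theta_k|_1$ is at most $2db^2/\lambda=3d/(2b)$. Apply It\^o's formula to the even function with second derivative $1_{\{b<|x|<b+\ell\}}$, and use \eqref{excess} beyond $b+\ell$. The first average is then at most $2\ell V+\Ex/(2b\ell)$, and the best $\ell$ gives $\sqrt{6d\Ex}/b$.

Let $P_s$ be the Neumann heat semigroup of the cube. The derivative $\partial_iP_s\Phi$ is obtained from $\partial_i\Phi$ by the semigroup with Dirichlet conditions in the $i$th variable. So we may assume by approximation that $\Phi$ has been smoothed by $P_s$. The function $\Xi=\int_0^\infty(P_s\Phi-\E\Phi(\Upsilon))ds$ satisfies
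\[
\tfrac12\sum_i\partial_{ii}\Xi=\E\Phi(\Upsilon)-\Phi,\qquad|\partial_i\Xi(x)|\le2(b-|x_i|)\int_0^b\Lambda .
\]
In particular $|\partial_{ii}\Xi|\le2\int_0^b\Lambda$ where $|x_i|=b$. Apply It\^o's formula to the $C^{1,1}$ function $\Xi(\hat x)$. The second derivatives that are missing outside the cube contribute at most $b^{-1}\sqrt{6d\Ex}\int_0^b\Lambda$. By \eqref{c} and Cauchy--Schwarz, the trades contribute at most $2\sqrt{3V\Ex/(4b)}\int_0^b\Lambda$.
\end{proof}

\subsection{Asymptotic analysis of the trading dates.}

Fix $\delta\le1$, $K\in\delta\mathbb N$ and $T\in K\mathbb N$. Let $\mathcal S$ be the finite family of subsets of $\delta\mathbb Z\cap[0,T]$ that contain $K\mathbb Z\cap[0,T]$. In this subsection $C$ depends only on $\delta,K,T$. We write $G_t$ for convolution with the centered Gaussian density of variance $t$.

Take $S=\{0=t_0<\dots<t_N=T\}\in\mathcal S$, with gaps $h_k=t_{k+1}-t_k$. Let $\chi^S(t,x)$ be the least expected excess cost on $[t,T]$, without fees, of one stock that starts at $x$ and trades only in $S$. Write $\chi_k=\chi_k^S$ for its value just before the trade at $t_k$. Then $\chi_N=0$. By dynamic programming, $w+\chi_k$ is even and convex, and
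\begin{equation}\label{dp}
(w+\chi_k)'\ \text{ is the truncation to $[-\lambda,\lambda]$ of }\ G_{h_k}(w+\chi_{k+1})'+2h_kx .
\end{equation}
Note that $G_hw'+2hx-w'=\int_0^hG_s(2x1_{\{|x|>b\}})ds$. By induction, $\chi_k'\ge0$ on $[0,b]$ and $\chi_k'=0$ beyond $b$. Moreover $|\partial_x\chi^S(t,x)|$ is at most the expected integral of $2|B|1_{\{|B|>b\}}$, for a Brownian motion $B$ started at $(t,x)$ and stopped at $T$ or on the first date with $|B|\ge b$.

Whenever $|B|\ge b$, the next date comes within time $K$ and stops $B$ with probability at least $\frac12$. Therefore
\begin{equation}\label{grad}
|\partial_x\chi^S(t,x)|\le\Lambda(|x|):=4K\big(\max(b,|x|)+\sqrt K\big)\,\P\Big(\max_{[0,T]}|W^1|\ge b-|x|\Big).
\end{equation}
Define
\[
\Phi(x)=\min_{S\in\mathcal S}\Big(\varepsilon|S|+\sum_i\chi_0^S(x_i)\Big).
\]

\begin{lemma}\label{window}
If $\Ex\le d$, then
\[
T\big(\Ex+d\delta/2\big)+\varepsilon(T/K+1)\ \ge\ \av\Phi(\hat\xi)-C\sqrt{d(1+b)} .
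\]
\end{lemma}

\begin{proof}
Postpone every trade to the next point of a grid $\vartheta+\delta\mathbb Z$, where $\vartheta$ is uniform on $[0,\delta)$ and independent. The new position is $\xi'_t=\xi_s+W_t-W_s$, where $s$ is the last grid point up to $t$. The opportunity cost rises by $d\delta/2$ and the trading costs do not rise.

We have $\av\sum_i\Lambda(|\xi'^i|)^2\le Cd(1+b)$. For $b\le2$ this follows from \eqref{excess}. For $b\ge2$, apply Lemma \ref{flat} to $\sum_i\Lambda(|x_i|)^2$, and use \eqref{excess} outside the cube.

Consider a window $(t,t+T]$ that starts on the grid, so that $\xi'_t=\xi_t$. For each fixed $S$ put $\mathcal M^S=\sum_i\int_0^T\partial_x\chi^S(s,\xi'^i_{t+s})dW^i_{t+s}$. On the event that all trades in the window occur in $t+S$, It\^o's formula and dynamic programming show that the excess cost without fees is at least $\sum_i\chi_0^S(\xi^i_t)+\mathcal M^S$. This is a martingale penalty in the manner of \cite{R}.

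Now choose $S$ to consist of the actual dates, measured from $t$, and the multiples of $K$. The excess cost of the window, with fees, is then at least
\[
\Phi(\hat\xi_t)-\varepsilon(T/K+1)-\max_{S\in\mathcal S}|\mathcal M^S| .
\]
Bound the maximum by $(\sum_S|\mathcal M^S|^2)^{1/2}$, use \eqref{grad}, and average over the windows and over $\vartheta$.
\end{proof}

For large $b$ only the boundary of the cube matters. Given any finite set of dates $S$ as above, define
\begin{equation}\label{F}
\bar v_N(z)=(z^+)^2,\qquad\bar v_k=(G_{h_k}\bar v_{k+1}-h_k)^+,\qquad F(S)=\int_0^\infty2z\big(z^2-\bar v_0(z)\big)dz .
\end{equation}

\begin{lemma}\label{layer}
If $1\ll b\ll d$ and $\Ex\le d$, then $\liminf d^{-1}\av\Phi(\hat\xi)\ge\min_{S\in\mathcal S}\big(F(S)+|S|/4\big)-40K\sqrt T$.
\end{lemma}

\begin{proof}
Since $\int_0^b\Lambda\le8K(b+\sqrt K)\sqrt T$, Lemma \ref{flat} replaces $\hat\xi$ by $\Upsilon$ at the stated price. By \eqref{grad}, $\chi_0^S(\Upsilon^1)$ has variance at most $Cb$. Hence
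\[
\E\Phi(\Upsilon)\ge d\min_S\big(|S|/4+\E\chi_0^S(\Upsilon^1)\big)-C\sqrt{db}.
\]
By \eqref{dp} and dominated convergence, $(\lambda-(w+\chi_k)'(b-z))/(2b)\to\bar v_k(z)$. Finally $\E\chi_0^S(\Upsilon^1)\ge b^{-1}\int_0^bz\chi_0'(b-z)dz$, and Fatou's lemma applies.
\end{proof}

\section{Spacing of the dates.}\label{Spacing}

The cost $F(S)$ is not a sum over gaps, because the positions carry memory from one gap to the next. We prove that equal spacing is nevertheless optimal to leading order.

\begin{prop}\label{equal}
There is a universal constant $C$ such that $F(S)+|S|/4\ge T/2-C\log T$ for every $T\ge2$ and every finite set $S\subset[0,T]$ containing $0$ and $T$.
\end{prop}

\subsection{Equally spaced dates.}

Let $(Z_n)$ be the standard Gaussian random walk and $H$ its first ascending ladder height. Let $g_+$ be $\sqrt2$ times the renewal function of $H$, so that $g_+(0)=\sqrt2$ and $g_+=0$ on $(-\infty,0)$. Put $g=G_1g_+$ and $g_-=g-g_+$.

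We use the following classical facts \cite[Ch.~XII, XVIII]{Fe}, \cite{BD}. First, $g=g_+$ on $[0,\infty)$. Second, $g_+(x)$ is a limit of normalized probabilities that the walk started at $x$ stays nonnegative for $n$ steps; so $g_+$ is log-concave by Pr\'ekopa's theorem. Third,
\[
-\log(1-\E e^{-sH})=\sum_{n\ge1}\tfrac1n\E[e^{-sZ_n};Z_n>0],\qquad(1-\E e^{-sH})(1-\E e^{sH})=1-e^{s^2/2}.
\]
The first formula gives $u_*:=g'(0)/2=\zeta(3/2)/(2\sqrt\pi)=0.73693\ldots$. For the Laplace transforms, the second gives
\[
\hat g_-(s)=\frac{\sqrt2(\E e^{sH}-1)}s,\qquad\hat g_-(s)\hat g_-(-s)=\frac{e^{s^2/2}-1}{s^2/2},\qquad\hat g_+(s)=\frac2{s^2\hat g_-(-s)} .
\]
So $g_-$ is a probability density with variance $\frac14$. Its mean is $-\E H^2/(2\E H)=-\beta$; see \cite{C,S}.

For $0<t<1$ define
\[
f(t,\cdot)=G_tg_+,\qquad u=\tfrac12f_x,\qquad v(t,\cdot)=G_{1-t}v_1-(1-t),\qquad p(t,x)=v_x(t,x)=f(1-t,x),
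\]
where $v_1(x)=\int_0^xg_+$. Then $v(0,x)=\int_0^xg$. On $x>0$, both $f$ and $v$ therefore extend smoothly and periodically in $t$, with $f_t=\frac12f_{xx}$ and $v_t+\frac12v_{xx}=1$.

For $x\le0$, $f(t,x)$ increases with $t$, because $g_+$ is nondecreasing and vanishes on the left. At $x=0$ it rises from $1/\sqrt2$ to $\sqrt2$. Its $k$th Fourier coefficient in $t$, for $k\ne0$, is thus at most $\frac{\sqrt2}{2\pi|k|}e^{-x\sqrt{2\pi|k|}}$ in modulus at each $x\ge0$. Together with the expansion of $\hat g_+$ at $0$, this gives
\begin{equation}\label{asy}
f\simeq2(x+\beta),\qquad v\simeq(x+\beta)^2-\tfrac14\qquad(x\to\infty),
\end{equation}
with exponentially small errors, also for derivatives. Since $\sum_{k\ge1}e^{-1.5\sqrt{2\pi k}}<0.0307$, we get for $s\ge0$
\begin{equation}\label{tail}
|g''(1.5+s)|\le0.174e^{-2.5s},\qquad4.15\le g(1.5+s)-2s\le4.18,\qquad v_1(1.5)\le4.1 .
\end{equation}

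\subsection{Estimates for the periodic solution.}

This subsection supplies the constants needed in subsection \ref{Loops}. Every numerical step is an evaluation of, or a bound for, an explicit function of one variable. Let $\phi$ and $\mathsf N$ be the standard normal density and distribution function. Put $u_0=g'/2$ on $x\ge0$.

\begin{lemma}\label{second}
We have $g''\ge0$ on $[0,1.25]$ and $g''\ge-0.044$ on $[1.25,1.5]$. For $x\ge0$,
\[
g''(x)\le(2u_*-\sqrt2x)\phi(x)+0.243\le0.831,\qquad u_*\le u_0(x)\le1.041 .
\]
Also $u_0\ge0.836$ for $x\ge0.5$, and $|u_0-1|\le0.07$ for $x\ge1.25$.
\end{lemma}

\begin{proof}
Differentiate $g=G_1g_+$ twice and use $\int_0^\infty g''=2-2u_*$. This gives
\begin{align*}
g''(x)&=(2u_*-\sqrt2x)\phi(x)+\int_0^\infty\phi(x-z)g''(z)dz\\
&=(2-\sqrt2x)\phi(x)+\int_0^\infty\big(\phi(x-z)-\phi(x)\big)g''(z)dz .
\end{align*}
Let $I=\int_0^\infty(g'')^-$. By \eqref{tail}, $x\ge1.5$ contributes at most $0.07$ to $I$. On $[0,0.75]$ the first line gives $g''\ge0.124-0.4I$. The kernel in the second line is nonnegative for $z\le2x$, so on $[0.75,1.5]$
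\[
g''\ge\big(2-\sqrt2x-0.07e^{-2.5(2x-1.5)}\big)\phi(x)-\big(\phi(0)-\phi(x)\big)I\ge-0.016-0.27I .
\]
Thus $I\le0.07+1.5(0.016+0.4I)$, that is, $I\le0.235$. Then $g''>0$ on $[0,0.75]$, so $I\le0.07+0.75(0.016+0.27I)$ and $I\le0.103$. The last display now gives the stated lower bounds on $g''$, and these give $I\le0.081$ and $\int_0^\infty(g'')^+\le0.608$.

The first line then gives the upper bound on $g''$, and also $\int_0^{0.5}g''\ge0.199$. The bounds on $u_0$ follow by integrating from $0$ or from $\infty$.
\end{proof}

\begin{lemma}\label{strip}
We have $u\ge u_*$ for $x\ge0$, and $0\le v(t,0)\le0.264t$. On $\{v>0\}$, $4v\le p^2\le4v+2$.
\end{lemma}

\begin{proof}
We have $2u(t,0)=(\pi t)^{-1/2}+u_*+\int_0^\infty\mathsf N(-z/\sqrt t)g''(z)dz$. This decreases in $t$, because $0.608\,\phi(1)<\pi^{-1/2}$. So $u(t,0)\ge u(1,0)=u_*$. The bound extends to $x>0$ by optional stopping and Fatou's lemma, since $u$ is a positive periodic solution of the heat equation. Next, $v_t(t,0)=1-u(1-t,0)$ is decreasing and at most $0.264$, and $v(0,0)=v(1,0)=0$. This gives the bounds on $v(t,0)$.

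The function $q=p^2-4v$ solves $q_t+\frac12q_{xx}=\frac{2+p_x}{2p}q_x$ on the periodic domain $\{v>0\}$, and tends to $1$ as $x\to\infty$. The boundary of the domain lies in $x\le0$, so the limiting values of $q$ there lie in $[0,2]$. The maximum principle gives $0\le q\le2$.
\end{proof}

We now use $y=v(t,x)$ as the space variable. Define $R_t(y)=f(t,x)$, with $R_t=0$ for $y\le t-1$. As $t\to0$ or $t\to1$, $R_t$ tends to the function $R$ that vanishes for $y<0$ and satisfies $R(v_1(x))=g(x)$ for $x\ge0$. We regard $u,p$ as functions of $(t,y)$, and $u_0$ as a function of $y=v_1(x)$. For $y\ge0$ put
\[
n(y)=2yR'(y),\qquad\kappa=4y/g^2,\qquad\nu=yg''/g,\qquad j=1-\kappa u_0 .
\]
By Lemma \ref{strip}, $1-2/g^2\le\kappa\le1$. Since $dy=g\,dx$,
\begin{equation}\label{n}
n=\kappa u_0g,\qquad\tfrac12gn'=u_0(2-\kappa u_0)+\nu,\qquad J:=\tfrac12nn'=u_0(1-j^2)+\kappa u_0\nu .
\end{equation}

\begin{lemma}\label{D}
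We have $\nu\le0.23$ and $n'>0$, and
\[
D:=\int_0^\infty(1-\sqrt J)^2dy\le0.23,\qquad D_0:=\int_0^\infty(1-\sqrt{u_0})^2dy\le0.044 .
\]
\end{lemma}

\begin{proof}
From $y\le xg-u_*x^2$ and $g\le\sqrt2+2.082x$ we get $y/g\le2x(1+x)/(2+3x)$. The product of this with the upper bound for $g''$ is below $0.23$ on $[0,1.5]$; its maximum is near $x=0.66$. Also $\nu\ge0$ on $[0,1.25]$, $\nu\ge-0.047$ on $[1.25,1.5]$, and $|\nu|\le g|g''|/4\le0.182e^{-2s}$ at $x=1.5+s$. Hence $\nu\le0.23$, $n'>0$ and $J\le1.281$.

On $x\le1.25$ the function $g^2j=g^2-2yg'$ has $x$-derivative $-2yg''\le0$, so it is at most $2$. As $j\ge-0.041$, this gives $|j|\le(1+2u_0y)^{-1}$ and
\[
J\ge u_0\big(1-(1+2u_0y)^{-2}\big)\qquad(x\le1.25).
\]
For $x\ge1.25$ we use $|j|\le|1-u_0|+2u_0/g^2$ and $g\ge3.25$, which give $J\ge0.8$ on $[1.25,1.5]$. Note that $v_1(0.5)\le1$ and $v_1(1.25)\ge1.5$. We split $D$ into four parts.
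\begin{itemize}
\item The range $y\le1$ contributes at most $\int_0^1\big(1-\sqrt{u_*(1-(1+2u_*y)^{-2})}\big)^2dy<0.1484$.
\item On $1\le y\le1.5$ we have $J\ge0.718$, and the contribution is at most $0.0117$.
\item On $1.5\le y\le v_1(1.5)$ we have $J\ge0.76$, and the contribution is at most $2.6(\sqrt{1.281}-1)^2<0.0453$.
\item At $x=1.5+s$ we have $|1-u_0|\le0.035e^{-2.5s}$. So $|J-1|\le0.24e^{-2s}+4.5g^{-4}$ and $(1+\sqrt J)^2\ge3.47$. The two terms have $L^2(g\,dx)$ norms at most $0.26$ and $0.019$. The contribution is at most $0.0225$.
\end{itemize}
The sum is below $0.23$. In the same way $D_0\le(1-\sqrt{u_*})^2+3.1(1-\sqrt{0.836})^2+0.001\le0.044$.
\end{proof}

For $\sigma>0$ and $y>0$ put $n_\sigma(y)=n(\sigma^2y)/\sigma$, $A_\sigma=\frac12p\,n_\sigma'$ and $B_\sigma=n_\sigma/p$.

\begin{lemma}\label{AB}
With $\bar\sigma=\max(1,\sigma)$, we have $A_\sigma,B_\sigma\le2.35\,\bar\sigma u$ and $A_\sigma+B_\sigma\le3.22\,\bar\sigma u$.
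\end{lemma}

\begin{proof}
Suppose first that $(t,y)$ corresponds to $x\ge0$, so that $u\ge u_*$. Evaluate the quantities in \eqref{n} at $Y=\sigma^2y$, and let $\Gamma=\sigma p/g$. Then
\[
A_\sigma=\Gamma\big(u_0(2-\kappa u_0)+\nu\big),\qquad B_\sigma=\kappa u_0/\Gamma,\qquad\kappa\le\Gamma^2\le\kappa+2\sigma^2/g^2 .
\]
At the price of the factor $\bar\sigma$ we may assume $\Gamma^2\le\kappa+2/g^2$. This is at most $1+0.264\kappa$, because $g^2\ge2+4u_*Y$. From $du_0/dy=g''/(2g)\le0.294$ and $g^2\le4Y+2$ we get
\[
u_0\le\bar u(\kappa):=\min\big\{1.041,\ 0.737+0.147\kappa/(1-\kappa)\big\}.
\]
Clearly $B_\sigma\le1.041$. After $\nu$ is replaced by $0.23$, the sum $A_\sigma+B_\sigma$ increases with $\Gamma$ and with $u_0$. So does $A_\sigma$, unless $\kappa\bar u>1$, in which case $A_\sigma\le1.43$. Substituting $\Gamma^2=1+0.264\kappa$ and $u_0=\bar u(\kappa)$ leaves two explicit functions of $\kappa\in[0,1]$. They give $A_\sigma\le1.72$ and $A_\sigma+B_\sigma\le2.37$, with maxima near $\kappa=0.64$ and $\kappa=0.674$. This proves the claim for $x\ge0$.

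Now let $x<0$. By log-concavity $R'=g'/g$ is nonincreasing, so $n'\le2R'(0)=2\sqrt2u_*$. As $p\ge2\sqrt y$,
\[
A_\sigma\le\sqrt2u_*\sigma p,\qquad B_\sigma\le\sqrt2u_*\sigma\sqrt y\le\tfrac12\sqrt2u_*\sigma p .
\]
If $t\ge\frac12$ then $p\le f$. Log-concavity of $f(t,\cdot)$ gives $2u/f\ge2u(t,0)/f(t,0)\ge\sqrt2u_*$. So $A_\sigma\le2\sigma u$ and $B_\sigma\le\sigma u$.

If $t<\frac12$, then $p\ge\sqrt2\,\mathsf N(-0.38)$ for $x\ge-0.38\sqrt t$. Hence $v(t,-0.38\sqrt t)\le0.264t-0.189\sqrt t<0$. Since $y>0$, we have $x\ge-0.38\sqrt t$, and so $u\ge\phi(0.38)+u_*\mathsf N(-0.38)\ge0.63$. Also $p\le\sqrt2$ and $y\le0.132$, so $A_\sigma\le1.474\sigma$ and $B_\sigma\le0.38\sigma$.
\end{proof}

We shall also need three exact identities. Let $X(t,y)$ be the inverse of $v(t,\cdot)$, so that $X_t=\frac12p_y-1/p$. Differentiating $\int^yR_t=\int^Xfp\,dx$ gives
\begin{equation}\label{base}
R_t'=2u/p,\qquad R_t+\partial_t\int_{-\infty}^yR_t=up .
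\end{equation}
The symmetry $t\mapsto1-t$ exchanges $f$ and $p$. Thus $\int_0^1up\,dt=\frac14\partial_x\int_0^1fp\,dt$ at fixed $x$. Also $X$ is periodic for $y>0$, so $\bar p=\int_0^1p\,dt$, taken at fixed $y$, satisfies $\bar p'=2\int_0^1p^{-1}dt$. Therefore $\int_0^1(A_\sigma+B_\sigma)dt=\frac12(\bar pn_\sigma)'$. With \eqref{asy} we obtain, as $M\to\infty$,
\begin{equation}\label{mass}
\int_0^1\!\!\int_{t-1}^Mu\,dy\,dt=M+\tfrac14+o(1),\qquad\int_0^1\!\!\int_0^M(A_\sigma+B_\sigma)\,dy\,dt=2M+\frac{1-\sigma^{-2}}4+o(1).
\end{equation}
Finally $A_\sigma B_\sigma=J(\sigma^2y)$ has integral $n_\sigma(M)^2/4=M-\sigma^{-2}/4+o(1)$ over $[0,M]$. Since $(\sqrt A-\sqrt B)^2=A+B-1-AB+(1-\sqrt{AB})^2$,
\begin{equation}\label{hell}
\int_0^1\!\!\int_0^\infty\big(\sqrt{A_\sigma}-\sqrt{B_\sigma}\big)^2dy\,dt=\tfrac14+D\sigma^{-2}.
\end{equation}

\subsection{Arbitrary dates.}\label{Loops}

We remove the memory between gaps with a dual bound in which the marginal value of a position has the same distribution function $R$ on every date. The functional used for this is related to the Bass functional of martingale transport \cite{BST}.

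A \emph{loop} of length $h$ is a family $(Q_t)_{0\le t\le h}$ of nonnegative nondecreasing functions, with primitives $\Pi_t(y)=\int_{-\infty}^yQ_t$, that has the following properties.
\begin{itemize}
\item $Q_0=Q_h=R$, $Q_t=0$ for $y\le-h$, and $\Pi_t$ is continuous in $t$.
\item For $0<t<h$, $Q$ is continuous and piecewise smooth, $Q_t'>0$ where $Q_t>0$, and $Q_t+\partial_t\Pi_t\ge0$.
\item $Q_t-R$, its $y$-derivative and $\partial_t\Pi_t$ decay faster than any power of $y$, uniformly in $t$.
\end{itemize}
Its \emph{gain} is
\[
\mathcal G=\int_0^h\Big(2\int_{\mathbb R}\big(U-1_{\{y>0\}}\big)dy-\frac14\Big)dt,\qquad U=\sqrt{\tfrac12Q_t'\,(Q_t+\partial_t\Pi_t)} .
\]

\begin{lemma}\label{loop}
For every $h>0$ there is a loop of length $h$ with $\mathcal G\ge h/2-1/4$.
\end{lemma}

\begin{proof}
\emph{Gaps $h\ge0.4$.} Take
\[
Q_{ht}(hy)=R_t(y)+R(hy)-R(y).
\]
Let $\theta=h^{-1/2}$, and let $\sigma$ be uniform between $1$ and $1/\theta$. The means of $\sigma$ and $\sigma^{-2}$ are $(1+\theta)/(2\theta)$ and $\theta$. Let $A,B$ be the means of $A_\sigma,B_\sigma$, with $A=B=0$ for $y<0$. The function $\theta(R(hy)-R(y))$ is $1-\theta$ times the mean of $n_\sigma(y)$. So \eqref{base} gives $Q'_{ht}(hy)=2\theta a_1/p$ and
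\[
U(ht,hy)^2=a_1a_2,\qquad a_1=\theta u+(1-\theta)A,\qquad a_2=\theta u+(1-\theta)B .
\]
Both $a_i$ are positive, by Lemma \ref{AB} and $\theta\le\sqrt{2.5}$. Hence $Q$ is a loop. Writing $2U=a_1+a_2-(\sqrt{a_1}-\sqrt{a_2})^2$ and using \eqref{mass}, we find
\[
\mathcal G=h^2\Big(\frac14-(1-\theta)^2\int_0^1\!\!\int_0^\infty\varrho\,(\sqrt A-\sqrt B)^2dy\,dt\Big),\qquad\varrho=\frac{(\sqrt A+\sqrt B)^2}{(\sqrt{a_1}+\sqrt{a_2})^2}.
\]
By convexity, \eqref{hell} and Lemma \ref{D}, the integral without $\varrho$ is at most $(1+0.92\theta)/4$. It is thus enough to prove
\begin{equation}\label{rho}
\varrho\le(1+\theta)^2/(1+0.92\theta),
\end{equation}
for then $\mathcal G\ge\frac14(h^2-(h-1)^2)$.

If $\theta\le1$, concavity gives $(\sqrt{a_1}+\sqrt{a_2})^2\ge4\theta u+(1-\theta)(\sqrt A+\sqrt B)^2$. Lemma \ref{AB} gives $(\sqrt A+\sqrt B)^2\le4u(1+\theta)/\theta$. Together they give $\varrho\le1+\theta$, which implies \eqref{rho}.

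If $\theta>1$, then $\varrho$ increases with $A$ and $B$. So we may assume $A+B=3.22u$ and $s:=|A-B|/(A+B)\le0.46$. Then
\[
\varrho=\frac{1.61\,(1+\sqrt{1-s^2})}{m\,(1+\sqrt{1-\mu^2s^2})},\qquad m=1-0.61(\theta-1),\qquad\mu=\frac{1.61(\theta-1)}m .
\]
As $\theta$ grows, $\mu$ increases and $m(1+\theta)^2/(1+0.92\theta)$ decreases. So it suffices to check \eqref{rho} at $\theta=\sqrt{2.5}$. There $\mu>1$, so $\varrho$ is largest at $s=0.46$, where it is below $2.70$. The right side of \eqref{rho} exceeds $2.71$.

\emph{Gaps $h\le0.4$.} Spread the jump of $R$ uniformly over $[-\ell,\ell]$, where $\ell(t)=\min(3t,h-t)\le0.3$. That is,
\[
Q_t=\sqrt2\,s+(R-\sqrt2)1_{\{y>0\}},\qquad s=\min\{1,(y+\ell)^+/(2\ell)\},\qquad\partial_t\Pi_t=\sqrt2\,\dot\ell\,s(1-s).
\]
For $y>\ell$ we have $U=\sqrt{u_0}$. For $|y|<\ell$, Cauchy--Schwarz gives
\[
U\ge\sqrt{s\big(1+\dot\ell(1-s)\big)/(2\ell)}+1_{\{y>0\}}\sqrt{u_0(1-\sqrt2/R)} .
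\]
The integral $\int_0^1\sqrt{s(1+\dot\ell(1-s))}\,ds$ equals $\frac12$ for $\dot\ell=-1$, and $\frac16+\frac{4\pi}{9\sqrt3}$ for $\dot\ell=3$. So the first term contributes at least $1.009h^{3/2}$ to $\mathcal G$.

By \eqref{asy}, $\int_0^\infty(1-u_0)dy=\frac14$, and so $2\int_0^\infty(\sqrt{u_0}-1)dy=-\frac14-D_0$. On $0<y<0.3$ we have $2\sqrt{u_0}\le1.82$. There also $\sqrt{1-\sqrt2/R}\ge0.74\sqrt y$, because $R^2\ge2+4u_*y$. Therefore
\[
\mathcal G/h\ge-0.544+1.009h^{1/2}-0.683h+0.233h^{3/2}.
\]
The right side plus $1/(4h)$ decreases on $(0,0.4]$, and exceeds $0.504$ at $h=0.4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{equal}]
Each $\bar v_k$ in \eqref{F} is nondecreasing, and $(z^+)^2-T\le\bar v_k\le(z^+)^2$. So it vanishes exactly on some $(-\infty,z_k]$ with $0\le z_k\le\sqrt T$. Let $m_t(z)$ start from $m_{0-}=2z^+$, solve the heat equation between dates, and be multiplied by $1_{\{z>z_k\}}$ at $t_k$. The function $z^2-\bar v_k$ equals $z^2$ for $z\le z_k$, and $G_{h_k}(z^2-\bar v_{k+1})$ otherwise. Hence
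\[
F(S)=\sum_{k=0}^N\int_{-\infty}^{z_k}z^2m_{t_k-}(z)\,dz .
\]

Place a loop from Lemma \ref{loop} on each gap. Put $\Psi_t(r)=\sup_y(ry-\Pi_t(y))$ for $r\ge0$, and
\[
\mathcal V(t)=\int_{-\infty}^M\big(\Psi_t(m_t)-z^2m_t\big)dz .
\]
On every date $\Psi_t$ is the same function $\Psi_0$, which is nonnegative and vanishes at $0$. So the jumps of $\mathcal V$ add up to at most $F(S)$.

Between dates define $Y(t,z)$ by $Q_t(Y)=m_t(z)$. Then $\Psi_t'(m_t)=Y$, $(\partial_t\Psi_t)(m_t)=-\partial_t\Pi_t(Y)$ and $m_z=Q_t'(Y)Y_z$. Integration by parts gives
\[
\mathcal V'=\Big[\tfrac12(Y-z^2)m_z+zm\Big]_{z=M}-\int_{-\infty}^M\Big(\tfrac12Q_t'(Y)Y_z^2+(Q_t+\partial_t\Pi_t)(Y)\Big)dz .
\]
The integrand is at least $2U(t,Y)Y_z$. As $M\to\infty$, $m-2z$ has Gaussian decay at $z=M$, and $Y(t,M)=M^2-\frac14+o(1)$ by \eqref{asy}. Thus $\mathcal V'\le\frac14-2\int(U-1_{\{y>0\}})dy+o(1)$, uniformly in $t$. It follows that
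\[
F(S)\ge T/2-N/4+\mathcal V(T+)-\mathcal V(0-)-o(1).
\]

The last difference is the integral over $[0,M]$ of $\Psi_0(m_{T+})-z^2m_{T+}-\Psi_0(2z)+2z^3$. By the definition of $\Psi_0$, this integrand is at least $-(\Pi_0(z^2)+\Psi_0(2z)-2z^3)$. That is at least $-\frac12(\sqrt{4z^2+2}-2z)$, because $4y\le R^2\le4y+2$. So $[0,T]$ contributes at least $-C\log T$. The range $z\ge T$ contributes $O(1)$, by Gaussian tail bounds and $z_k\le\sqrt T$.
\end{proof}

\section{The two balances between fixed and proportional cost.}\label{Both}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
We must show $\Delta/d\to\frac12$. Lemmas \ref{window} and \ref{layer} and Proposition \ref{equal} give
\[
\liminf\frac\Delta d\ge\frac12-\frac\delta2-\frac1{4K}-\frac{C\log T+40K\sqrt T+1}T .
\]
Let $T\to\infty$, then $K\to\infty$ and $\delta\to0$.

For the upper bound, take the strategy with $h=1$ and $\eta=b-\beta$. Let $X$ be the equilibrium position of one stock just before a date. It\^o's formula for $b^2x^2-x^4/6$ gives
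\[
\frac Ld=b^2+\frac14+\frac43\int_\eta^\infty(z-b)^2(z+2b)\,\P(X>z)\,dz .
\]
The function $\pi(x)=\P(X>\eta-x)$ solves $\pi=G_1(\pi1_{(0,2\eta]}+1_{(2\eta,\infty)})$, and $g/g(2\eta)$ is a supersolution. So
\begin{equation}\label{exit}
\P(X>\eta-x)\le g(x)/g(2\eta),\qquad g(2\eta)\sim4b .
\end{equation}
The last term in $L/d$ therefore has upper limit at most $\int(x+\beta)^2g_-(x)dx=\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1} and Theorem \ref{T2}(c)]
Passing to subsequences, we may assume that $b$ is bounded or tends to infinity, and the same for $d/(1+b)$.

\emph{Suppose $d/(1+b)\to\infty$.} The case $b\to\infty$ is Theorem \ref{T2}(b), so let $b$ be bounded. We have $\chi_0^S(0)\le\chi_0^S\le\chi_0^S(0)+\lambda b$. Hence $\Phi\ge\Phi(0)$, and repeating the best $S$ periodically gives $T\Dc\le\Phi(0)+d\lambda b$. Lemma \ref{window}, with the limits taken as above, gives $\Dc-\Delta=o(d)$.

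In a calendar, a gap of length $h$ has excess cost at least $\frac14+\frac12((h-b^2)^+)^2$ per stock, including the fee. So $\Dc/d$ is bounded away from zero, and $\Dc/\Delta\to1$. If $b\to0$, the same bound gives $\liminf\Dc/d\ge1/\sqrt2$. With \eqref{apriori} this proves Theorem \ref{T2}(c).

\emph{Suppose $d/b$ is bounded and $b\to\infty$.} Independent copies of a calendar strategy for $d$ stocks form a strategy for any multiple of $d$, with the same loss per stock in our normalization. So Theorem \ref{T2}(b) gives $\liminf\Dc/d\ge\frac12$. By \eqref{exit}, the periodic strategy above makes no trade on a given date with equilibrium probability at least $(1-1/b)^d\ge c_0>0$, for large $b$. Skipping such dates saves the fee. Thus $\limsup\Delta/d\le\frac12-c_0/4$.

\emph{Suppose $d$ and $b$ are bounded.} Take a nearly optimal calendar strategy. For large $T$, its gaps $h_k$ in $[0,T]$ and the positions $Y_k$ at their starts satisfy $\sum_k(1+h_k^2+h_k\E|Y_k|^2)\le CT$. For a small constant $a$, the gaps with $a\le h_k\le1/a$ and $\E|Y_k|^2\le1/a$ fill at least half of $[0,T]$. By Cauchy--Schwarz there are at least $T/(4C)$ of them. At most $a^2CT+2$ of these are followed by a gap longer than $1/a$. Discard those, and keep every second remaining gap.

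At the end of a kept gap, the position before the trade satisfies $|\xi|^2\le a\varepsilon/2$ with probability bounded below. On that event, postpone the trade to the next date. This saves $\varepsilon$, does not increase turnover, and adds at most $\varepsilon/2$ to the expected opportunity cost. So $\Dc-\Delta$ is bounded away from zero, while $\Dc$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
Here we normalize $\varepsilon=b/3$. The assumption becomes $d/b\to0$, and the claim is $\Delta\sim d/4$. One stock with hold radius $\gamma$ and destination radius $\eta$ has the trapezoidal density of \cite{AF}, and its loss is
\[
\frac{\gamma^2+\eta^2}6+\frac{\varepsilon+\lambda(\gamma-\eta)}{\gamma^2-\eta^2}.
\]
For $\gamma=b+\frac12$ and $\eta=b-\frac12$ this equals $b^2+\frac14$. Hence $\Delta\le d/4$.

For the lower bound, fix $0<a<1$ and $\mu>0$. Let $\psi$ be the even $C^1$ function with
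\[
\psi(x)=\frac{ab\cosh\mu x}{2\mu\sinh\mu b}\ \text{ on }[0,b],\qquad\psi'(x)=2b\Big(\frac a4-(x-b)^2\Big)^+\ \text{ for }x\ge b .
\]
Then $\frac12\psi''+(x^2-b^2)^+\ge\frac12\mu^2\psi1_{\{|x|<b\}}$. For large $b$,
\[
\psi(x)-\psi(y)-c(x,y)\le\int_0^\infty(\psi'+w'-\lambda)^+=\big(a^{3/2}+o(1)\big)\frac b3\le\varepsilon .
\]
Apply the It\^o--Tanaka formula to $\max_i\psi(\xi^i)$, and then Lemma \ref{flat}. For $\Ex\le d$ this gives
\[
\Ex\ge\frac{\mu^2}2\Big(\E\max_i\psi(\Upsilon^i)-\frac{8d}b\psi(b)\Big).
\]
The variable $b-\max_i|\Upsilon^i|$ has density $\frac db(1-z/b)^{d-1}$. Since $d/b\to0$, the expectation is at least $(1-o(1))\,ad/(2\mu^2)$. So $\liminf\Delta/d\ge a/4-2\mu$. Let $\mu\to0$ and $a\to1$.
\end{proof}

\end{document}
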